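# On the Size of Threshold Nets with Feedback

Claude

*Autonomous unpublished manuscript*

How many threshold units does it take to compute an arbitrary dichotomy of $N$ vectors if the units may be wired in loops? Layered nets with few inputs need at least of order $\sqrt{N/\log N}$ units, because a real valued weight is worth only $O(\log N)$ bits to them. This paper treats nets with feedback and real weights, whose inputs are clamped and whose units are updated in parallel until a fixed point is reached. For any $N$ binary vectors, $N^{1/3}+O(\log N)$ units are shown to suffice. Counting shows this is optimal up to the additive term when the dimension is $O(\log N)$, so that the hardest Boolean function of $d$ variables takes $2^{d/3}+O(d)$ units. For almost every set of $N$ binary vectors, in any dimension $d$, the least size sufficient for all dichotomies is within $O(\log^2N)$ of the root of $G^2(G+d)=N$. These nets take exponentially long to settle. For any $N$ binary vectors, however, there are also nets with $O(N^{1/3})$ units and symmetric weights which settle in $O(N^{1/3})$ steps, and nets with only $O(\sqrt N)$ nonzero weights which settle in $O(\sqrt N)$ steps. With feedback, therefore, the advantage of real weights is a power of $N$. Some restriction on the vectors is necessary: for unrestricted real vectors the worst case is $\Theta(\sqrt N)$ units.

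## 1. INTRODUCTION

Baum (1988) asked for the smallest net of threshold units that realizes an arbitrary function on $N$ given vectors, and gave two counting bounds. The first assumes that each weight takes one of $n_g$ values. It demands $N/\log n_g$ weights and, as he noted, applies also to nets with feedback. The second allows real weights and demands about $N/\log N$ of them, hence of order $\sqrt{N/\log N}$ units. From these he inferred that real weights appear to gain only a logarithm. The second bound, though, is proved only for feedforward nets. This paper treats the remaining case, real weights together with feedback.

For feedforward nets the square root is the correct order. Nechiporuk (1964) and Lupanov (1973) showed that $\Theta(\sqrt{2^d/d})$ gates are necessary and sufficient for all Boolean functions of $d$ variables. Vershynin (2020) and Rajput *et al.* (2021) obtained $\sqrt N$ units, up to logarithms, for well separated real vectors.

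For feedback nets a larger count has long been known. There are $2^{(1+o(1))G^2}$ threshold functions of $G$ bits (Zuev, 1989; for refinements see Kahn *et al.*, 1995, and Xie, 2026). A net of $G$ units therefore has $2^{(1+o(1))G^3}$ possible transition maps (Baldi and Vershynin, 2018), and the exponent remains of order $G^3$ for symmetric weights (Abu-Mostafa and St. Jacques, 1985). This count refers to an outside observer who may inspect all $2^G$ states. It does not say that the net can get at the information itself. Indeed, the cube root lower bound of Alon *et al.* (1991) for simulating automata gives way to a square root when a bounded number of steps is allowed per symbol (Indyk, 1995; Horne and Hush, 1996).

Two other results are close to the present ones. For recurrent threshold nets with $W$ weights reading sequences of length $T$, Koiran and Sontag (1998) placed the Vapnik–Chervonenkis dimension between the orders $W\log(T/W)$ and $\min\{WT\log WT,\ W^2+W\log WT\}$. Vardi *et al.* (2022) memorize $N$ separated points with about $\sqrt N$ parameters by extracting digits from weights. Their rectified linear units pass real numbers from layer to layer, whereas a threshold unit passes one bit.

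I will show that a net of $G$ units can recover $(1-o(1))G^3$ arbitrary bits from its own weights. In high dimension it can also recover about $G$ bits from each input weight.

The model is as follows. A *feedback net* has $d$ inputs and $G$ units. The inputs are held at a vector $\mathbf s$, the units start at $0$, and

$$x_i(t+1)=\Big[\sum_{j=1}^G w_{ij}x_j(t)+\mathbf u_i\cdot\mathbf s\ \ge\ \theta_i\Big].$$

Here $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. All parameters are real, and $w_{ii}\ne0$ is allowed. Using the values $\pm1$ would give an equivalent model. The net *computes* a dichotomy $F:S\to\{0,1\}$ *in $T$ steps* if, for every $\mathbf s\in S$, the state $\mathbf x(T)$ is a fixed point and $x_1(T)=F(\mathbf s)$. Every unit is counted, including those used for timing and control. The inputs are not counted.

Throughout, $N=|S|$ is large, logarithms are to base 2, and $\lambda=\lceil\log N\rceil$. Let $G^*$ be the positive root of

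$$G^2(G+d)=N .$$

Then $N^{1/3}-d/3\le G^*\le N^{1/3}$, and $G^*\sim\sqrt{N/d}$ when $d\gg N^{1/3}$.

Section 2 proves the main result, that $N^{1/3}+O(\log N)$ units suffice for binary vectors and for real vectors which are not extremely close together. Section 3 shows that almost all dichotomies of any set require $G^*-O(\log N)$ units. Section 4 achieves $G^*+O(\log^2N)$ for almost every set of binary vectors. Section 5 takes up settling time, the number of weights, symmetry, and unrestricted real vectors.

Several ingredients are borrowed, and are credited where they appear. Two points carry the sharp bounds. First, the same units serve both as working memory and as permanent store. Second, weights having almost as many digits as the net has units can be determined by the net itself, from a few small counts taken over the solutions of a subset sum problem.

## 2. IMPLEMENTING DICHOTOMIES WITH $N^{1/3}$ UNITS

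Say that $S$ has *precision* $p$ if some affine function $\ell$ maps $S$ into $[0,2^p)$ so that the integer parts $\lfloor\ell(\mathbf s)\rfloor$ are distinct. Both restrictions proposed by Baum, binary vectors and random vectors, give small precision.

LEMMA 1. (a) *If the ratio of the largest to the smallest distance in $S$ is $\Delta$, then $S$ has precision $\log\Delta+3\log N+1$.*

(b) *Any $N$ binary vectors, in any dimension, have precision $O(\log N)$.*

(c) *$N$ independent uniform points from a fixed bounded region of positive volume have precision $O(\log N)$ with probability $1-O(1/N)$.*

*Proof.* Let $\mathbf g$ be a standard Gaussian vector. For a given pair of points, $|\mathbf g\cdot(\mathbf s-\mathbf s')|/\|\mathbf s-\mathbf s'\|$ lies outside $[N^{-2},N]$ with probability less than $2N^{-2}$. Some $\mathbf g$ thus works for all pairs. Rescale so that the least gap is 1, and translate. This gives (a).

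For (b), keep at most $N-1$ coordinates that distinguish the vectors, and apply (a) with $\Delta\le\sqrt N$. For (c), the first coordinate has bounded range and density, so all its gaps exceed $N^{-3}$ with probability $1-O(1/N)$. Q.E.D.

A small part of each net will run a program. By a *controller* I mean a deterministic multitape Turing machine, with a finite control independent of $N$, which can also consult a fixed number of designated units. Its initial tape may depend on $S$ and $F$. The following simulation is classical (see Minsky, 1967), and is recalled in Appendix A.

LEMMA 2. *A controller using $m$ tape cells can be built from $O(m)$ units and $O(m)$ nonzero weights, with a constant number of steps per move. Each tape bit is displayed by a unit which changes only when that bit is rewritten. After the controller halts, its units become constant.*

In particular, an integer written in binary on the tape can be fed to any unit, with any real coefficient. The output unit will be one of the tape bits.

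Lemma 2 spends several units per bit. The next lemma spends one, and leaves that unit's weights free for another purpose. The method of selection resembles that of magnetic core memories (Forrester, 1951).

LEMMA 3. *For $1\le i\le n$, let $f_i$ be any threshold function of $\mathbf s\in S$ and of the bits $x_j$, $j\ne i$. There are units $x_1,\dots,x_n$, and one further unit, with which a controller using $O(\log n)$ cells can do the following for any $i$: set $x_i$, clear $x_i$, read $x_i$, or replace $x_i$ by the value of $f_i$. The other $x_j$ are not disturbed.*

*Proof.* Write $f_j=[g_j\ge0]$ with $g_j$ affine. Since $S$ is finite, we may scale so that $|g_j|<1$ always. The controller displays two bits $U,D$ and the integer coefficients of a quadratic polynomial $h$, each with $O(\log n)$ bits. Take $H$ greater than $|h(j)|+1$ for all $j\le n$ and all displayable coefficients. Give unit $j$ the rule

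$$x_j\ \leftarrow\ \big[\,H(2x_j-1+U-D)+h(j)+g_j\ \ge\ 0\,\big].$$

While $U=D=0$ every unit keeps its value, so $h$ can be rewritten safely. If only $U$ is raised, units at 1 stay there, and a unit at 0 turns on exactly when $h(j)+g_j\ge0$. If only $D$ is raised, units at 0 stay there, and a unit at 1 turns off exactly when $h(j)+g_j<0$.

To set $x_i$, raise and lower $U$ with $h(j)=1-2(j-i)^2$. To clear it, raise and lower $D$ with $h(j)=2(j-i)^2-1$. To evaluate $f_i$, clear $x_i$ and then raise and lower $U$ with $h(j)=-(j-i)^2$. In each case no other unit moves, however long the pulse lasts.

The further unit computes $[\sum_jx_j\ge c]$, with $c$ displayed by the controller. By trying each $c$ the controller learns $\sum_jx_j$. It reads $x_i$ by finding this sum before and after clearing $x_i$, and then restores the bit. Q.E.D.

I call $x_1,\dots,x_n$ the *register*. The functions $f_i$ are the permanent store.

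One way to use them is *successive approximation*, as in an analog to digital converter. Suppose the test $[V\ge X]$ is available, where $0\le V<2^p$ and $X$ is a $p$-bit integer under our control. Start from $X=0$. Set each bit in turn, the highest first, and clear it again if the test fails. This ends with $X=\lfloor V\rfloor$.

Now let $p=\lfloor(n-1)/2\rfloor$, and let $V_1,\dots,V_p$ be arbitrary $p$-bit integers. Take

$$f_i=\Big[\sum_{j=1}^p a_jV_j\ge X\Big],$$

where $p$ of the other register units hold the bits $a_j$ and $p$ more hold $X$. By turning on a single $a_j$ the controller can recover $V_j$. I call this *plain storage*. It holds $p^2$ bits per unit, which is at least $n^2/5$ for large $n$, and a bit is fetched in polynomial time. Functions of this kind underlie the early lower bounds on the number of threshold functions (see Muroga, 1971).

Plain storage loses a factor of 4, because half of the variables serve only as a measuring scale. To avoid the loss I measure the stored numbers against one another. Assume $10\lambda\le n\le N$, and put

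$$k=n-\lambda-3,\qquad b=k-5\lambda,\qquad Q=2^b .$$

For integers $w_0,\dots,w_k\in[0,Q)$ and $\omega\in[0,NQ]$, define

$$y(\mathbf z)=\omega+w_0+\sum_{j=1}^kw_jz_j,\qquad \mathcal Z=\{\mathbf z\in\{0,1\}^k:\ Q\text{ divides }y(\mathbf z)\}.$$

The offset $\omega$ will be zero until Section 4. With the convention $z_0=1$, the *census* consists of the integers

$$A_{jl}=\sum_{\mathbf z\in\mathcal Z}z_jz_l,\qquad v_j=\sum_{\mathbf z\in\mathcal Z}z_j\,\frac{y(\mathbf z)}{Q}\qquad(0\le j,l\le k).$$

It plays a part like that of the parameters of Chow (1961). Substituting for $y$ gives

$$A\,(\omega+w_0,\ w_1,\dots,w_k)^{\mathsf T}=Q\,\mathbf v. \tag{1}$$

Call $\mathbf w$ *good for* $\omega$ if $A$ is nonsingular and $|\mathcal Z|<2^{5\lambda+1}$. In that case the census determines $\omega+w_0,w_1,\dots,w_k$. Since $y/Q<2N$, each of its entries then has $O(\lambda)$ bits.

LEMMA 4. *For any fixed $\omega$, a uniformly random $\mathbf w$ is good with probability at least $1-N^{-3}$.*

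*Proof.* I use the pairwise independence of modular subset sums (cf. Impagliazzo and Naor, 1996). If $\mathbf z\neq\mathbf z'$, then $y(\mathbf z)-y(\mathbf z')$ contains some $w_j$ with coefficient $\pm1$ and does not contain $w_0$. Hence $y(\mathbf z)$ and $y(\mathbf z')$ are independent and uniform modulo $Q$. The events $\mathbf z\in\mathcal Z$ are thus pairwise independent, each with probability $1/Q$.

Put $\chi_j=2z_j-1$, so that $\chi_0=1$. Let $\Gamma_{jl}=\sum_{\mathbf z\in\mathcal Z}\chi_j\chi_l$ and $\mu=2^k/Q=2^{5\lambda}$. The $\chi_j$ are orthogonal on the cube, so $E\Gamma=\mu I$. Each entry has variance at most $\mu$. By Markov's inequality,

$$\operatorname{Prob}\Big(\sum_{j,l}(\Gamma_{jl}-\mu\delta_{jl})^2\ge\mu^2\Big)\le\frac{(k+1)^2}{\mu}\le N^{-3}.$$

Outside this event $\Gamma-\mu I$ has operator norm less than $\mu$. Then $\Gamma$ is nonsingular and $|\mathcal Z|=\Gamma_{00}<2\mu$. Finally, $(z_0,\dots,z_k)$ and $(\chi_0,\dots,\chi_k)$ differ by an invertible linear map, so $A$ is nonsingular too. Q.E.D.

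To put $\mathbf w$ into register unit $i$, let the other $n-1$ units hold the $k$ bits of $\mathbf z$, a $(\lambda+1)$-bit integer $q$, and one bit $\epsilon$. Take

$$f_i=[\,y(\mathbf z)-Qq-\epsilon\ge0\,]. \tag{2}$$

Then $y(\mathbf z)=Qq$ exactly when $f_i$ is 1 for $\epsilon=0$ and 0 for $\epsilon=1$. The controller can step $\mathbf z$ through all its values, as a binary counter in the register, and try every $q$ at each value. In one such *sweep* it computes any requested entry of the census. For good $\mathbf w$ this takes only $O(\lambda)$ tape cells, since $\mathbf z$ is never copied to the tape.

PROPOSITION 1. *There is a constant $C_1$ such that, for $10\lambda\le n\le N$, any string of at most $n^3-C_1n^2\lambda$ bits can be stored in a register of $n$ units so that a controller with $O(\lambda)$ cells can fetch any bit of it.*

*Proof.* Take $\omega=0$. There are at least $Q^{k+1}/2$ good vectors $\mathbf w$. Write the census of each as a string $\sigma(\mathbf w)$ of a fixed length $L=O(n^2\lambda)$. By (1) these strings are distinct.

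They are turned into arbitrary data by universal hashing (Carter and Wegman, 1979). Let $K=(k+1)b-\lambda-2$. For random bit strings $\alpha$ and $\beta$, of lengths $K+L$ and $K$, define

$$\phi(\sigma)_a=\beta_a+\sum_{l=1}^L\alpha_{a+l}\,\sigma_l\pmod 2,\qquad 1\le a\le K .$$

Suppose $\sigma\ne\sigma'$, and let $l$ be the last place at which they differ. Coordinate $a$ of $\phi(\sigma)-\phi(\sigma')$ involves $\alpha_{a+l}$, and no earlier coordinate does. The difference is therefore uniform. Because of $\beta$, the values $\phi(\sigma)$ and $\phi(\sigma')$ are independent and uniform.

For a given target in $\{0,1\}^K$, the number of good $\mathbf w$ with $\phi(\sigma(\mathbf w))$ equal to the target has mean at least $2^{\lambda+1}\ge2N$. Its variance is at most its mean, so it vanishes with probability at most $1/(2N)$. Hence for any $n$ targets, some one choice of $\alpha,\beta$ attains them all.

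Put $\alpha$ and $\beta$ in plain storage, using $O(\lambda)$ register units. Cut the given string into pieces of $K$ bits. For each piece, give one of the remaining units the function (2), with a good $\mathbf w$ that hashes to the piece. There is room for $(n-O(\lambda))K=n^3-O(n^2\lambda)$ bits.

To fetch bit $a$ of a piece, the controller accumulates the sum defining $\phi(\sigma)_a$. It obtains each $\sigma_l$ by a sweep, and the bits of $\alpha$ and $\beta$ from plain storage. Q.E.D.

It remains to attach labels to vectors without storing the vectors. The next lemma is a version of retrieval by linear equations (Dietzfelbinger and Pagh, 2008; Porat, 2009).

LEMMA 5. *Let $\lambda\le n\le N$. Suppose $M\le\min(N,n^3)$ distinct keys of $3\lambda$ bits each carry a one-bit label. There is a table of $M+O(n^2\lambda)$ bits from which a controller with $O(\lambda)$ cells, given one of the keys, finds its label with polynomially many moves and fetches.*

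*Proof.* Sort the keys and cut them into $\lceil M/n\rceil\le n^2$ consecutive blocks of at most $n$ keys. Let $r=n+\lambda+1$. Encode the pairs $(\kappa,j)$, where $\kappa$ is a key and $1\le j\le r$, as distinct elements of the field with $2^{5\lambda}$ elements. Choose a random polynomial of degree less than $nr$ over this field, and let $\psi(\kappa,j)$ be the last bit of its value at $(\kappa,j)$.

Any $nr$ of these bits are independent and uniform. For one block, the rows $\psi(\kappa,\cdot)$ are therefore linearly dependent modulo 2 with probability at most $2^{n-r}\le1/(2N)$. Fix a polynomial for which they are independent in every block. For each block choose $\xi\in\{0,1\}^r$ so that $\sum_j\psi(\kappa,j)\xi_j$ is congruent to the label of $\kappa$, for every key in the block.

The table holds the polynomial, the first key of each block, and the vectors $\xi$. Its length is $M+O(n^2\lambda)$. The controller finds the block by scanning the first keys, and evaluates the polynomial by Horner's rule. Q.E.D.

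THEOREM 1. *Let $S$ be a set of $N$ vectors with precision $N^{1/3}$; in particular, $S$ may be any set of $N$ binary vectors. Every dichotomy of $S$ is computed by a feedback net with*

$$N^{1/3}+O(\log N)$$

*units. It is also computed, in a number of steps polynomial in $N$, by a net with $(4N)^{1/3}+O(\log N)$ units. The implied constants are absolute.*

*Proof.* Use a register of $n=\lceil N^{1/3}+C\lambda\rceil$ units, where $C$ is a large constant. One more unit computes

$$\Big[\ell(\mathbf s)\ge\sum_i2^{i-1}x_i\Big].$$

By successive approximation the controller places $\lfloor\ell(\mathbf s)\rfloor$ in the register.

The product of the absolute differences of these $N$ integers is less than $2^{N^3}$. The least common multiple of $1,\dots,N^3$ is at least $2^{N^3}$ (Nair, 1982). So some modulus $m\le N^3$ divides none of the differences. The controller has $m$ on its initial tape and reduces the register modulo $m$, one bit at a time. This gives each vector a distinct key of $3\lambda$ bits, and frees the register.

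Lemma 5 supplies a table of $N+O(n^2\lambda)$ bits for these keys. Since

$$n^3-N\ge(n-N^{1/3})\,n^2\ge Cn^2\lambda ,$$

Proposition 1 stores the table if $C$ is large enough. The controller looks up the label, writes it to the output, and halts. All units then become constant. Only $O(\lambda)$ units lie outside the register.

For the second assertion use plain storage in every register unit. This holds at least $n^3/4-n^2$ bits and needs no sweeps. Q.E.D.

COROLLARY 1. *For the same sets $S$, every function into $\{0,1\}^e$ is computed, on $e$ output units, by a net with $(Ne)^{1/3}+e+O(\log Ne)$ units in all.*

*Proof.* Pair each key with the number of an output bit, and repeat the proof with $Ne$ in place of $N$. The outputs are $e$ more register units, which take no part in storage. Q.E.D.

The same storage gives an associative memory. Here there are no clamped inputs. The probe is the initial state of $d$ *visible* units.

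COROLLARY 2. *For any $P$ patterns in $\{0,1\}^d$ there is a net with $d$ visible units and $(Pd)^{1/3}+O(\log Pd)$ other units which, from every probe, settles with a nearest pattern on its visible units.*

*Proof.* Store the list of patterns by Proposition 1, with $N=Pd$. Let the visible units be further register units. The controller finds the Hamming distance from the probe to each pattern, remembers the best index, and finally writes out that pattern. Q.E.D.

Thus $(2+o(1))d$ units can hold $d^2$ arbitrary patterns of $d$ bits. By Baum's first count, $O(d)$ units with a fixed gray scale can hold only $O(d)$.

## 3. LOWER BOUNDS BY COUNTING

By Cover's (1965) theorem, the number of threshold functions on $M$ points of $\mathbb R^D$ is at most

$$2\sum_{j\le D}\binom{M-1}{j}\le2M^D .$$

The counts below follow the pattern of Baum (1988) and of Koiran and Sontag (1998). "Almost all" means all but a fraction tending to 0 as $N\to\infty$.

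PROPOSITION 2. *Let $S$ be any set of $N$ vectors in $\mathbb R^d$.*

(a) *Nets with at most $G^*-\log N-1$ units compute at most a fraction $2^{-N^{2/3}}$ of the dichotomies of $S$, however long they run.*

(b) *If $d\le N^{1/4}$, then for each $T\ge1$ almost all dichotomies require at least $\frac12\sqrt{N/(T\log N)}$ units to be computed in $T$ steps.*

(c) *If $S$ is binary and $d\le N$, almost all dichotomies require $\sqrt N-O(\log N)$ nonzero weights.*

*Proof.* A small net can be padded with idle units, so it is enough to count nets of the largest size allowed.

(a) Each of $G$ units is a threshold function on the $N2^G$ points of $S\times\{0,1\}^G$, and these functions determine every run. The logarithm of the number of dichotomies computed is at most

$$G\big(1+(G+d)(G+\log N)\big)\le G(G+d)(G+\log N+1)\le(G^*-1)(G^*+d)\,G^* .$$

The last quantity is $N-N/G^*\le N-N^{2/3}$.

(b) Let $G$ be the integer part of the stated bound. If $G<d$, part (a) applies. Otherwise count the $N$ runs one step at a time. Given the runs up to time $t$, each unit is next evaluated on $N$ known points, and has at most $2N^{G+d}$ possible responses. The logarithm of the total is at most $GT(1+2G\log N)\le3N/4$.

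(c) Consider nets with at most $W\le\sqrt N$ nonzero weights. After discarding isolated units other than the output, at most $2W+1$ units remain. There are $2^{O(W\log N)}$ wiring diagrams. A unit with $m$ binary arguments computes one of at most $2^{m^2+1}$ functions, and the numbers $m$ sum to at most $W$. So at most $2^{W^2+O(W\log N)}$ dichotomies arise. Q.E.D.

COROLLARY 3. *The least number of units with which feedback nets can compute every Boolean function of $d$ variables is $2^{d/3}+O(d)$. Almost all such functions require $2^{d/3}-O(d)$ units.*

*Proof.* Apply Theorem 1 and Proposition 2(a) with $N=2^d$, and use $G^*\ge N^{1/3}-d/3$. Q.E.D.

More generally, Theorem 1 is asymptotically optimal on *every* set to which it applies, provided $d=o(N^{1/3})$.

## 4. BINARY VECTORS IN HIGH DIMENSION

When $d$ is comparable to $N^{1/3}$ or larger, the lower bound leaves room for information in the input weights. Not every set can use this room, since $S$ may lie in a small subcube. Almost every set can.

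THEOREM 2. *Let $N\le2^d$. For all but a fraction $2/N$ of the $N$-element sets $S\subseteq\{0,1\}^d$, every dichotomy of $S$ is computed by a feedback net with $G^*+O(\log^2N)$ units. The implied constant does not depend on $d$.*

The difficulty is that a unit now receives an offset which varies with the input, and its census varies too. The controller will therefore solve Eq. (1), in place of hashing the census.

I use the following standard facts. Integer determinants, sums, differences, products and quotients have logspace uniform circuits of polynomial size and depth $O(\log^2m)$, where $m$ is the input length (Berkowitz, 1984; Cook, 1985). Any output bit of such a circuit can be computed in work space $O(\log^2m)$, given access to the input bits (Borodin, 1977).

*Proof.* If $d\le5\lambda$, the result follows from Theorem 1, because $N^{1/3}\le G^*+d/3$. Otherwise draw $N$ vectors independently and uniformly. If $d>N$, ignore all but the first $N$ coordinates and replace $d$ by $N$. This changes $G^*$ by less than 1.

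Let the key of a vector be its first $3\lambda$ coordinates. The keys are distinct except with probability $1/(2N)$. Sort the vectors by key, and cut them into consecutive *groups* of $d-5\lambda$ vectors, the last possibly smaller. The other $d-3\lambda$ coordinates are independent of the keys. A group is therefore linearly dependent modulo 2 with probability at most $2^{-2\lambda}$.

With probability at least $1-2/N$, then, the keys are distinct and every group is independent. This event implies that the vectors are distinct, so its probability for a uniform $N$-element set is no smaller. Fix such a set and a dichotomy $F$.

Use a register of $n=\lceil G^*+C\lambda\rceil$ units, with $k,b,Q$ as in Section 2. Reserve five units for plain storage. Each of the other $n-5$ gets a function (2), with offset $\omega=\mathbf u_i\cdot\mathbf s$ for unit $i$.

*The input weights.* Assign the first $(n-5)b$ groups, or all of them if there are fewer, in order to the pairs $(i,t)$ with $0\le t<b$. Put

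$$\mathbf u_i=\sum_{t<b}2^t\mathbf u_{i,t},\qquad \mathbf u_{i,t}\in\{0,1\}^d .$$

Binary digit $t$ of $\mathbf u_i\cdot\mathbf s$ is congruent modulo 2 to

$$\mathbf u_{i,t}\cdot\mathbf s+\Big\lfloor2^{-t}\sum_{t'<t}2^{t'}\,\mathbf u_{i,t'}\cdot\mathbf s\Big\rfloor .$$

The second term involves only earlier digits of the weights. Since each group is independent, we can choose $\mathbf u_{i,0},\mathbf u_{i,1},\dots$ in turn so that this digit equals $F(\mathbf s)$ throughout the group assigned to $(i,t)$. Note that $0\le\mathbf u_i\cdot\mathbf s\le NQ$.

*The feedback weights.* For large $C$ we have $(G^*)^2\le(n-5)b\le n^2$. The number $M$ of vectors in unassigned groups therefore satisfies

$$M\le N-(G^*)^2d+5\lambda n^2=(G^*)^3+5\lambda n^2\le n^3-(C-5)\lambda n^2 .$$

Form the table of Lemma 5 for these vectors. Append the first and last key of every assigned group. The result has $M+O(n^2\lambda)$ bits, with a constant independent of $C$. For large $C$ this is at most $(n-5)kb=n^3-O(n^2\lambda)$. Cut it into $b$-bit integers $a_{ij}$, with $1\le j\le k$ for each of the $n-5$ units.

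Choose $R_0,\dots,R_k$ independently and uniformly from the integers in $[0,Q)$. Give unit $i$ the weights

$$w_0=R_0,\qquad w_j=(a_{ij}+R_j)\bmod Q\quad(1\le j\le k).$$

For each $i$ this vector is uniform, and the offsets do not depend on the $R_j$. By Lemma 4, the probability that it fails to be good for $\mathbf u_i\cdot\mathbf s$, for some $i$ and some $\mathbf s\in S$, is at most $nN\cdot N^{-3}<1$. Fix $R_j$ for which there is no failure. They occupy at most $n^2$ bits, and go into the five plain units.

*Reading.* The controller finds the key by successive approximation, using one further unit. Whatever the input $\mathbf s\in S$, it can obtain any census entry of any unit $i$ by a sweep, and any bit of the $R_j$ from plain storage.

Cramer's rule applied to (1) expresses $\mathbf u_i\cdot\mathbf s+R_0$ and each $w_j$ as a quotient of integer determinants. Subtracting $R_0$ gives $\mathbf u_i\cdot\mathbf s$, and subtracting $R_j$ modulo $Q$ gives $a_{ij}$. By the facts quoted above, any one bit of these numbers can be computed in $O(\lambda^2)$ cells, each input bit being recomputed when it is needed.

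The controller can thus read the table. From it, it learns whether the key belongs to an assigned group. If the group is that of $(i,t)$, it outputs digit $t$ of $\mathbf u_i\cdot\mathbf s$. Otherwise it applies Lemma 5. The net has $n+O(\lambda^2)$ units. Q.E.D.

A net of $G$ units has $G(G+d)$ weights. For $G\gg\log^2N$, Theorem 2 and Proposition 2(a) say that its capacity on random binary vectors is $(1+o(1))G$ labels per weight. Cover's figure for a single unit is 2.

## 5. FAST, SPARSE AND SYMMETRIC NETS

A sweep takes time exponential in the size of the net. If constant factors are ignored, sweeps are unnecessary.

THEOREM 3. *Let $S$ have precision $O(\log N)$, and let $F$ be any dichotomy of $S$.*

(a) *For $\lambda^3\le T\le N^{1/3}$, $F$ is computed in $O(T)$ steps by a net with $O(\sqrt{N/T})$ units.*

(b) *$F$ is computed in $O(\sqrt N)$ steps by a net with $O(\sqrt N)$ units and $O(\sqrt N)$ nonzero weights.*

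*Proof.* No register is needed. The controller obtains the key $\lfloor\ell(\mathbf s)\rfloor$ on its own tape by successive approximation.

Let $B$ be the power of 2 with $N/\lambda\le B<2N/\lambda$. Apply to the key a random polynomial of degree less than $6\lambda$, over a sufficiently large field of $2^{O(\lambda)}$ elements. From disjoint bits of the value take a *record number* in $[0,B)$ and a vector $\psi(\mathbf s)\in\{0,1\}^{3\lambda}$. These are independent and uniform for any $6\lambda$ keys.

The probability that some $6\lambda$ keys share a record number is at most

$$\binom N{6\lambda}B^{1-6\lambda}\le B\Big(\frac{3N}{6\lambda B}\Big)^{6\lambda}\le B\,2^{-6\lambda}.$$

The probability that some smaller nonempty set of keys shares a record number and has vectors summing to zero modulo 2 is at most

$$\sum_{j\geq 1}\binom NjB^{1-j}\,2^{-3\lambda}\le B\,3^{N/B}\,2^{-3\lambda}\le(3/4)^\lambda .$$

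Fix a polynomial for which neither happens. For each record number there is then a *record* $\xi\in\{0,1\}^{3\lambda}$ with $\xi\cdot\psi(\mathbf s)\equiv F(\mathbf s)\pmod2$ for all vectors having that number. The polynomial is kept on the tape in $O(\lambda^2)$ cells, and is evaluated in $O(\lambda^3)$ moves.

Factor $B=m_1m_2m_3$ into powers of 2, and put $p=3\lambda m_3$. Pack the records, $m_3$ at a time, into $p$-bit integers $V_{ij}$, with $i\le m_1$ and $j\le m_2$. Two binary trees of AND gates convert the first two fields of the record number into indicator vectors $(c_i)$ and $(a_j)$. They have $O(m_1+m_2)$ units and weights, and delay $O(\lambda)$. For each $i$ provide a unit

$$\Big[\sum_jV_{ij}a_j-X-2^p(1-c_i)\ge0\Big], \tag{3}$$

where $X$ is a $p$-bit integer on a tape. The OR of these units tests whether the selected $V_{ij}$ is at least $X$.

Successive approximation now copies that integer to the tape in $O(p)$ moves. The wanted record is located in $O(p)$ more moves, $O(\lambda)$ for each record passed. The controller outputs $\xi\cdot\psi(\mathbf s)$ modulo 2.

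The net has $O(m_1+m_2+p+\lambda^2)$ units and $O(m_1(m_2+p)+\lambda^2)$ nonzero weights. It settles in $O(p+\lambda^3)$ steps, and $m_1m_2p=\Theta(N)$. For (a), take $p=\Theta(T)$ and $m_1,m_2=\Theta(\sqrt{N/T})$, and note that $T\le\sqrt{N/T}$. For (b), take $m_1=1$ and $m_2,p=\Theta(\sqrt N)$. Q.E.D.

Under the hypotheses of Proposition 2, part (b) is optimal up to a constant factor and part (a) up to a factor $O(\sqrt{\log N})$.

The nets so far have asymmetric weights. The model of Hopfield (1982) requires $w_{ij}=w_{ji}$ and $w_{ii}=0$. Convergent asymmetric nets are known to admit symmetric simulations of linear size (Šíma *et al.*, 2000). For fast nets a simple form of that idea is enough. Updating is still in parallel, and the inputs act as external fields.

COROLLARY 4. *If $S$ has precision $O(\log N)$, every dichotomy of $S$ is computed in $O(N^{1/3})$ steps by a net with $O(N^{1/3})$ units, symmetric weights, and zero diagonal.*

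*Proof.* Start from the net of Theorem 3(a), with $G$ units and $T$ steps, both $O(N^{1/3})$. Take three banks $X,Y,Z$ of $G$ units each. Join $Y_i$ to $X_j$ with symmetric weight $w_{ij}$. Join $Z_i$ to $Y_i$ and to $X_i$ with weight 1. Give $Y_i$ the input weights and threshold of the original unit $i$, and give $X_i$ and $Z_i$ threshold $\frac12$.

Let $H$ exceed the absolute value of every net input so far defined, threshold included. Add to each unit a self-weight $2H$ and a bias common to its bank. A bias of $-H$ makes the bank hold its state. A bias of $-3H$ clears it. A bias of $0$ makes a cleared bank evaluate its net input.

Suppose $X=\mathbf x(t)$ and $Y=Z=0$. Perform six phases, in each of which the other two banks hold: evaluate $Y$, clear $X$, evaluate $Z$, clear $Y$, evaluate $X$, clear $Z$. Whenever a bank is evaluated, the bank following it in the cycle is zero and exerts no influence. The result is $X=\mathbf x(t+1)$ and $Y=Z=0$.

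The biases come from a chain $c_1,\dots,c_{6T}$ in which $c_m$ turns on at time $m$ and stays on. The weight between $c_m$ and a bank unit is the change required in that bank's bias after phase $m$. After phase $6T$ all banks hold.

To build the chain, let $J_m=4^{-m}J$. For $m\ge2$, join $c_{m-1}$ to $c_m$ with weight $J_m$ and give $c_m$ threshold $J_m/2$. Give $c_1$ threshold $-J_1/2$. For large $J$ the banks contribute less than $J_m/4$ in absolute value to $c_m$, and $c_{m+1}$ contributes at most $J_m/4$. So the chain behaves as required.

Finally, replace each bank unit by two twins joined with weight $2H$, drop the self-weights, and halve the weights between banks. Each twin keeps the unit's other connections, and $J$ is enlarged if necessary. Twins always agree under parallel updating, so the computation is unchanged. There are $6G+6T$ units. Q.E.D.

The cubic information capacity that Abu-Mostafa and St. Jacques obtained by counting symmetric nets is thus, up to a constant factor, available as memory.

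It remains to ask whether a bound on the precision is really needed. For feedforward nets, Baum's alternating points on a curve force about $N/d$ units. Feedback weakens this obstruction but does not remove it. The lower bound below is an elementary instance of the principle of Sontag (1997), that fitting all point sets requires about $N/2$ parameters.

PROPOSITION 3. *Every dichotomy of any $N$ distinct real vectors is computed by a feedback net with $O(\sqrt N)$ units. There is a dichotomy of $N$ points on the line for which every net has $G(G+1)\ge\lfloor N/2\rfloor$.*

*Proof.* Choose a linear function $\ell$ which is one to one on $S$. List its values in increasing order in an array $V_{ij}$ whose sides are powers of 2 of order $\sqrt N$, padding with larger numbers. Replace (3) by

$$\Big[\ell(\mathbf s)-\sum_jV_{ij}a_j-H(1-c_i)\ge0\Big],$$

with $H$ large. Binary search now finds the rank of $\ell(\mathbf s)$. Use the rank as the key in Theorem 3(b).

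For the lower bound, let $B>2(N+2)!$. Give opposite labels to $B^m$ and $B^m+1$, for $1\le m\le\lfloor N/2\rfloor$. We may assume $G\le N$. The runs on $B^m$ and $B^m+1$ start alike and end differently. At the first step where they part, some unit $i$ responds differently to the two inputs from a common state $\mathbf x^{(m)}$. Then $u_i\ne0$ and

$$B^m\le\frac{\theta_i-\sum_jw_{ij}x^{(m)}_j}{u_i}\le B^m+1 .$$

Suppose one unit $i$ served $G+2$ values of $m$. The corresponding vectors $(1,\mathbf x^{(m)})$ are dependent. By Cramer's rule they satisfy a nontrivial relation with integer coefficients $|\gamma_m|\le(G+1)!$. The middle expression above is linear in these vectors, so $|\sum_m\gamma_mB^m|\le(G+2)!$. But the highest nonzero term forces $|\sum_m\gamma_mB^m|\ge B-(G+2)!$, a contradiction. Each unit therefore serves at most $G+1$ pairs. Q.E.D.

## 6. SUMMARY

With feedback and real weights, the size of the smallest threshold net for arbitrary dichotomies can be given up to small additive terms. For $N$ binary vectors it is at most $N^{1/3}+O(\log N)$, and sets of dimension $O(\log N)$ require $N^{1/3}-O(\log N)$. For almost every set of binary vectors in dimension $d$, it is within $O(\log^2N)$ of the root of $G^2(G+d)=N$. The logarithmic value of a real weight in a layered net comes from the fact that each unit is consulted once. A net that can consult its units repeatedly obtains about as many bits from a weight as it has units.

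The price is precision and time. If weights and thresholds come from a fixed list of $n_g$ values, computing all dichotomies requires $G(G+d+1)\log n_g\ge N$. Nets of near minimal size therefore need weights of about $G$ bits, and I make no claim that they tolerate noise. In low dimension, Proposition 2(b) shows that $O(N^{1/3})$ units also need $\Omega(N^{1/3}/\log N)$ steps.

Several questions remain. I do not know whether the leading constant 1 of Theorem 1 can be reached in polynomial time, where the constant proved is $4^{1/3}$. The best constant for symmetric nets is undetermined, and a factor $\sqrt{\log N}$ separates the two bounds on size for a given time. Updating in an arbitrary asynchronous order has not been treated.

## APPENDIX A

Here I recall the proof of Lemma 2. Represent the state of the finite control, the tape symbols, and the latest values of the consulted units by bits. Add one bit per tape cell to mark the presence of a head.

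The symbol under a head is an OR, over the cells of its tape, of ANDs of a head marker and a symbol bit. Given these symbols and the control state, the next value of each bit is a fixed function of a bounded number of bits. One move is thus computed by a threshold circuit of constant depth with $O(m)$ gates and wires.

Keep each bit in a unit with the rule

$$x\leftarrow[\,x+\mathit{set}-\mathit{reset}\ge1\,].$$

Here *set* is the AND of a clock pulse with the next value of the bit, and *reset* is the AND of the pulse with its negation. The pulse circulates in a ring of constant length, long enough for the circuit to settle between pulses. The ring drops the pulse once the control reaches its halting state, after which all these units become constant.

Any required initial state can be made the zero state. Replace each unit that should start at 1 by its complement, and change signs and thresholds accordingly. Ties cause no trouble, since $S$ is finite and thresholds may be shifted slightly. Q.E.D.
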